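\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\ws}{\boldsymbol{w}^{\star}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\hM}{\widehat{\boldsymbol{M}}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\hS}{\widehat{\boldsymbol{\Sigma}}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\alg}{\mathcal{A}_S}
\newcommand{\Lh}{\hat{L}_S}
\newcommand{\lam}{\hat{\lambda}}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
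\newtheorem{prop}{Proposition}

\title{On the Excess Risk of Gradient Descent for Least Squares:\\ A One-Step Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Test error often peaks when a model has about as many parameters as there are training examples, and then falls for larger models.
\citet{kuzborskij2021} linked this \emph{double descent} to optimization through an excess risk bound for gradient descent on least squares, governed by the smallest non-zero eigenvalue of the sample covariance.
We prove their bound in a few lines, with smaller constants.
The proof applies the triangle inequality to a single gradient step on the span of the training inputs.
It treats noisy and noise-free labels together, and it needs no formula for the iterates, no pseudoinverse and no comparison between trajectories.
The original derivation assumes that the output lies in the span of the inputs.
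We show that the bound is false without this assumption, and we compute the term that must then be added. That term is at most half the initialization variance.
\end{abstract}

\section{Introduction}

Models large enough to fit their training data exactly can still predict well.
As the number of parameters $d$ passes the sample size $n$, the test error often rises to a peak and then falls again, a pattern known as double descent \citep{belkin2019}.
It already appears in least squares, where the sample covariance is typically worst conditioned near $d=n$.

Poor conditioning amplifies label noise, and it also slows down Gradient Descent (GD).
The main theorem of \citet{kuzborskij2021} expresses both effects through the smallest non-zero eigenvalue $\lam$ of the sample covariance.
In the notation fixed below, it bounds the excess risk after $T$ steps of size $\alpha$ by
\begin{equation}
\label{eq:original}
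\E[\sE(\bw_T)]
\leq
\E\big[(1-\alpha\lam)^{2T}\big]\big(\|\ws\|^2+(d+2)\nu^2\big)
+\frac{4\sigma^2}{n}\E\big[\lam^{-2}\big]
+\frac12\E\big[\|\ws\|_{\bI-\hM}^2\big]~.
\end{equation}
This is their Theorem~3, and the case $\sigma=0$ is their Theorem~2.\footnote{All numbering and comments refer to the arXiv version of July 2021. We have not compared it with the proceedings version. Its main text adds the qualifier ``with probability $1-e^{-x}$'', which plays no role because both sides are deterministic, and which its appendix omits.}
We show that all of \eqref{eq:original} follows from one observation: \emph{on the span of the inputs, a step of GD shrinks the distance to $\ws$ by the factor $1-\alpha\lam$, up to an additive error that is the same at every step.}

Two hypotheses have to be read into \eqref{eq:original}.
It is derived from a general theorem which assumes that the output is of low rank, here meaning $\hM\bw_T=\bw_T$. It also needs a limit on the step size.
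Neither is repeated in the statements of Theorems~2 and~3 of that paper, and the inequality is false if either is dropped.
We prove it under these hypotheses, and we also give the correct bound when the first is removed.

\paragraph{Our contributions:}
The short proof of \eqref{eq:original} is the subject of Section~\ref{sec:lowrank} and Appendix~\ref{app:main}.
Section~\ref{sec:plain} removes the low-rank assumption by an exact identity.
Section~\ref{sec:discussion} gives the counterexamples, together with cases in which \eqref{eq:original} holds for ordinary GD with no correction.

\paragraph{Notation:}
Norms are Euclidean, and $\|\bv\|_{\bM}^2=\bv^\top\bM\bv$ for a positive semi-definite $\bM$.
The sample $S$ consists of $n$ independent copies $(\bX_i,Y_i)$ of a pair $(\bX,Y)\in\R^d\times\R$ with
\[
\|\bX\|\leq 1~,\qquad Y=\bX^\top\ws+\varepsilon~,\qquad \E[\varepsilon]=0~,\qquad \E[\varepsilon^2]=\sigma^2~,
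\]
where $\varepsilon$ is independent of $\bX$. The population and empirical losses are
\[
L(\bw)=\frac12\E\big[(\bX^\top\bw-Y)^2\big]~,\qquad
\Lh(\bw)=\frac1{2n}\sum_{i=1}^n(\bX_i^\top\bw-Y_i)^2~.
\]
Their Hessians are $\bS=\E[\bX\bX^\top]$ and $\hS=\frac1n\sum_i\bX_i\bX_i^\top$, both of trace at most $1$.
With $h=\lambda_{\max}(\bS)\leq1$, the excess risk of a vector $\bw$ satisfies
\begin{equation}
\label{eq:risk}
\sE(\bw):=L(\bw)-L(\ws)=\frac12\|\bw-\ws\|_{\bS}^2\leq\frac h2\|\bw-\ws\|^2~.
\end{equation}
All minimizers of $L$ make the same predictions almost surely (a.s.), so any of them can serve as $\ws$.

We write $V$ for the span of $\bX_1,\ldots,\bX_n$, which is the range of $\hS$, and $\hM$ for the orthogonal projection onto $V$.
Thus $\lam$ is the smallest eigenvalue of $\hS$ on $V$. For it to be defined, we take $\hS\neq\boldsymbol 0$ a.s.

\section{Related Work}

The proof of \citet{kuzborskij2021} goes through stability with respect to the initialization.
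An abstract theorem compares the run of GD from a random point with a second run from $\ws$.
Its Lipschitz hypothesis is checked by solving for the iterates (their Proposition~1 and Corollary~1).
The drift of the second run is treated in their Lemma~4. A Taylor expansion turns it into a difference of empirical losses, and this is bounded by a correlation between the noise and the output. The correlation is then controlled by Cauchy--Schwarz and a recursive comparison with a third run, on noise-free labels.

The recursion we use is the one at the end of that lemma.
Our observation is that it makes all the steps before it unnecessary.
The third run never leaves $\ws$, so the recursion already measures the distance to $\ws$.
Applied to the actual run, it yields the optimization term and the noise term together.

Contraction up to a fixed error is itself a classical device. It appears in the analysis of inexact gradient methods \citep[Chapter~4]{polyak1987} and of statistical iterations such as EM \citep[Theorem~2]{balakrishnan2014}.
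In the latter, the population update contracts and the sampling error is controlled uniformly or by sample splitting.
Here the empirical update contracts on $V$, and the error is needed only at the point $\ws$.

Another route to bounds like \eqref{eq:original} is to solve the dynamics and treat GD as a spectral filter \citep{yao2007}.
Exact formulas are given by \citet{advani2017} and \citet{ali2019} for gradient flow, and by \citet{sonthalia2024} for discrete steps.
On this route one sums the matrix recursion, expresses the result through a pseudoinverse, passes the noise through the filter, and estimates the resulting bias and variance.
The exact formulas carry finer information than \eqref{eq:original}, but our proof needs none of these steps.
\citet{advani2017} also pointed out the role of the smallest non-zero eigenvalue, and the fact that the initialization survives in a ``frozen subspace''.
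Theorem~\ref{thm:plain} below is that fact, stated for a general input distribution.

\section{Excess Risk of the Gradient Descent Iterates}

GD starts from $\bw_0=\bW_0\sim\mathcal N(\boldsymbol 0,\nu^2\bI)$, drawn independently of $S$, and sets $\bw_{t+1}=\bw_t-\alpha\nabla\Lh(\bw_t)$.
We assume that the constant step size $\alpha>0$ satisfies
\begin{equation}
\label{eq:step}
\alpha\big(\lambda_{\max}(\hS)+\lam\big)\leq2\qquad\text{a.s.}
\end{equation}
This holds for every $\alpha\leq1$. More generally it holds for $\alpha\leq1/H$ whenever $\Lh$ is $H$-smooth, which is the range in Theorem~1 of \citet{kuzborskij2021}.

Every gradient of $\Lh$ lies in $V$, and $\nabla\Lh(\bw)=\nabla\Lh(\hM\bw)$.
Hence $\hM\bw_T$ is the output of GD started from $\hM\bW_0$, and
\begin{equation}
\label{eq:split}
\bw_T=\hM\bw_T+(\bI-\hM)\bW_0~.
\end{equation}
We consider the two summands in turn.

\subsection{Least-Squares with a Low-Rank Output}
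\label{sec:lowrank}

Our main statement concerns $\hM\bw_T$, which equals $\bw_T$ under the low-rank assumption.

\begin{theorem}[Excess Risk]
\label{thm:main}
Under \eqref{eq:step}, for every $T\geq0$ and $\sigma\geq0$,
\[
\E[\sE(\hM\bw_T)]
\leq
h\left(
\E\big[(1-\alpha\lam)^{2T}\big]\big(\|\ws\|^2+d\nu^2\big)
+\frac{\sigma^2}{n}\E\big[\lam^{-2}\big]
+\frac12\E\big[\|\ws\|_{\bI-\hM}^2\big]
\right).
\]
In particular, \eqref{eq:original} holds whenever $\hM\bw_T=\bw_T$ a.s.
\end{theorem}

Appendix~\ref{app:main} contains the proof.
It shows that the error on $V$ approaches a ball of radius $\|\nabla\Lh(\ws)\|/\lam$ at the rate $1-\alpha\lam$.
The rate gives the first term and the radius gives the second. The third comes from the part of $\ws$ outside $V$.

Compared with \eqref{eq:original}, the constant $4$ has become $1$, the factor $d+2$ has become $d$, and the whole bound is multiplied by $h\leq1$.
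The proof also gives the bound conditionally on the inputs.

\subsection{Least-Squares without the Low-Rank Assumption}
\label{sec:plain}

When $d>n$ and $\nu>0$, the second summand in \eqref{eq:split} is a.s.\ non-zero, so ordinary GD violates the low-rank assumption.
The cost of this can be computed exactly.

\begin{theorem}[Cost of the Initialization]
\label{thm:plain}
Let $\kappa=\E[\tr(\bS(\bI-\hM))]\in[0,1]$. For every $T\geq0$,
\[
\E[\sE(\bw_T)]=\E[\sE(\hM\bw_T)]+\frac{\nu^2\kappa}{2}~.
\]
Thus, under \eqref{eq:step}, ordinary GD satisfies the bound of Theorem~\ref{thm:main} with $\nu^2\kappa/2$ added.
\end{theorem}

The proof, in Appendix~\ref{app:plain}, uses the independence of the two summands in \eqref{eq:split} given the sample.

\section{Excess risk as a function of initialization and step size}
\label{sec:discussion}

We first check that neither hypothesis can be dropped from \eqref{eq:original}.
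In both examples $\bX$ is uniform on the unit sphere, so that $\bS=\bI/d$, and we take $\ws=\boldsymbol 0$, $\sigma=0$ and $\nu>0$.

For the low-rank assumption, let $d>n$ and $\alpha=1$.
Then $\kappa=1-n/d$, and Theorem~\ref{thm:plain} gives $\E[\sE(\bw_T)]\geq\frac{\nu^2}{2}(1-n/d)$ for all $T$.
The right-hand side of \eqref{eq:original} tends to $0$ as $T\to\infty$, by dominated convergence. For $n=1$ it is already $0$ at $T=1$.
So \eqref{eq:original} fails, and no smaller multiple of $\nu^2\kappa$ would repair it.

For the step size, let $d=n=2$ and $\alpha=4$. Now $\hM=\bI$ a.s., so the low-rank assumption holds.
The eigenvalues of $\hS$ are $(1\pm c)/2$, where $c=|\bX_1^\top\bX_2|\in(0,1)$ a.s.
Since $|1-\alpha\lam|=|2c-1|\leq1$, the right-hand side of \eqref{eq:original} is at most $4\nu^2$.
However, the top eigendirection alone gives $\E[\sE(\bw_T)]\geq\frac{\nu^2}{4}\E[(1+2c)^{2T}]\to\infty$.

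The correction is small at the usual scale of initialization: for $\nu^2=1/d$ it is at most $1/(2d)$.
It depends on neither $T$ nor $\alpha$, so the role of $\lam$ in the bound is unchanged.
Often it is absorbed altogether by the factor $h$.

\begin{cor}
\label{cor:plain}
Under \eqref{eq:step}, ordinary GD satisfies \eqref{eq:original} as written whenever
$\nu^2\kappa\leq(1-h)\E[\|\ws\|_{\bI-\hM}^2]$.
This holds in each of the following cases:
\begin{enumerate}
\item[(a)] $\nu=0$;
\item[(b)] the inputs span the range of $\bS$ a.s.;
\item[(c)] the law of $\bX$ is invariant under permutations and sign changes of the coordinates, and $\nu^2\leq(1-1/d)\|\ws\|^2$.
\end{enumerate}
\end{cor}

This is also proved in Appendix~\ref{app:plain}.

\section{Conclusion}

The excess risk bound of \citet{kuzborskij2021} follows from a contraction inequality for one gradient step and two second moments.
Randomness enters only in the last step of the proof, so other models of noise or initialization require only new estimates of $\|\nabla\Lh(\ws)\|$ and $\|\bW_0-\ws\|$.
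Turning the bound into a double descent curve also requires estimates of $\lam$ as a function of $d/n$. That is a separate question of random matrix theory, which we have not revisited.

\appendix

\section{Excess Risk with a Low-Rank Output: Proof}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\be_t=\hM(\bw_t-\ws)$ and $\bg=\nabla\Lh(\ws)=-\frac1n\sum_i\varepsilon_i\bX_i$.
Both lie in $V$, and $\nabla\Lh(\bw_t)=\hS\be_t+\bg$, so
\[
\be_{t+1}=(\bI-\alpha\hS)\be_t-\alpha\bg~.
\]
By \eqref{eq:step}, the eigenvalues of the symmetric matrix $\bI-\alpha\hS$ on $V$ have absolute value at most $1-\alpha\lam$.
Therefore
\[
\|\be_{t+1}\|\leq(1-\alpha\lam)\|\be_t\|+\alpha\|\bg\|~.
\]
The right-hand side is a non-decreasing affine function of $\|\be_t\|$ with fixed point $\|\bg\|/\lam$. By induction,
\begin{equation}
\label{eq:key}
\|\be_T\|\leq(1-\alpha\lam)^T\|\bW_0-\ws\|+\|\bg\|/\lam~.
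\end{equation}
Now $\|\hM\bw_T-\ws\|^2=\|\be_T\|^2+\|\ws\|_{\bI-\hM}^2$ by orthogonality.
Hence \eqref{eq:risk}, \eqref{eq:key} and $\frac12(a+b)^2\leq a^2+b^2$ give
\[
\sE(\hM\bw_T)\leq h\left((1-\alpha\lam)^{2T}\|\bW_0-\ws\|^2+\lam^{-2}\|\bg\|^2+\frac12\|\ws\|_{\bI-\hM}^2\right).
\]
Condition on the inputs, which fixes $\lam$ and $\hM$. Since $\bW_0,\varepsilon_1,\ldots,\varepsilon_n$ remain independent and centered,
\[
\E\big[\|\bW_0-\ws\|^2\mid\bX_{1:n}\big]=\|\ws\|^2+d\nu^2~,
\qquad
\E\big[\|\bg\|^2\mid\bX_{1:n}\big]=\frac{\sigma^2}{n^2}\sum_{i=1}^n\|\bX_i\|^2\leq\frac{\sigma^2}{n}~.
\]
Averaging over the inputs finishes the proof.
\end{proof}

\section{Excess Risk without the Low-Rank Assumption: Proofs}
\label{app:plain}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
Condition on $S$.
The Gaussian vector $\bv=(\bI-\hM)\bW_0$ is centered and has covariance $\nu^2(\bI-\hM)$. It is independent of $\hM\bW_0$, and hence of $\hM\bw_T$.
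By \eqref{eq:risk} and \eqref{eq:split},
\[
\sE(\bw_T)=\sE(\hM\bw_T)+\bv^\top\bS(\hM\bw_T-\ws)+\frac12\bv^\top\bS\bv~.
\]
The middle term has conditional mean $0$, and the last has conditional mean $\frac{\nu^2}{2}\tr(\bS(\bI-\hM))$.
Averaging over $S$ gives the identity. Also $0\leq\tr(\bS(\bI-\hM))\leq\tr\bS\leq1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plain}]
The last term of \eqref{eq:original} exceeds its counterpart in Theorem~\ref{thm:main} by $\frac{1-h}{2}\E[\|\ws\|_{\bI-\hM}^2]$, and the other two terms are at least as large as theirs.
The first claim therefore follows from Theorem~\ref{thm:plain}.
In cases (a) and (b) we have $\nu^2\kappa=0$.
In case (c), the matrices $\bS$ and $\E[\bI-\hM]$ commute with all signed permutation matrices. They therefore equal $h\bI$ and $p\bI$ for some $p\geq0$.
Since $hd=\tr\bS\leq1$, we get $\kappa=hdp\leq p$ and
\[
\nu^2\kappa\leq(1-1/d)\,p\,\|\ws\|^2\leq(1-h)\E\big[\|\ws\|_{\bI-\hM}^2\big]~.\qedhere
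\]
\end{proof}

\section{The bound for general smooth losses}

Nothing above uses the abstract Theorem~1 of \citet{kuzborskij2021}.
For completeness we record it, with $d$ in place of $d+2$.
Its original proof is already elementary, and the argument below is a condensed form of it.
In this section the loss need not be quadratic or convex, and $\sE(\bw)=L(\bw)-L(\ws)$.

\begin{prop}
Let $L$ be $H$-smooth with minimizer $\ws$, and let $\bM$ be an orthogonal projection.
Suppose that $\alg:\R^d\to\R^d$ satisfies $\bM\alg(\bw)=\alg(\bw)$ and $\|\alg(\bw)-\alg(\bw')\|_{\bM}\leq\Delta\|\bw-\bw'\|$ for all $\bw,\bw'$, with $\Delta$ independent of $\bW_0$.
Then, with $D=\|\alg(\ws)-\ws\|_{\bM}$,
\[
\E[\sE(\alg(\bW_0))]\leq H\left(\E[\Delta^2]\big(\|\ws\|^2+d\nu^2\big)+\E[D^2]+\frac12\E\big[\|\ws\|_{\bI-\bM}^2\big]\right).
\]
If $\alg$ performs $T$ steps of GD with $\alpha\leq1/H$ on a non-negative $H$-smooth $\Lh$ with mean $L$, then $\E[D^2]\leq2\alpha TL(\ws)$.
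\end{prop}

\begin{proof}
Smoothness, orthogonality and the triangle inequality give
\[
\sE(\alg(\bW_0))\leq\frac H2\|\alg(\bW_0)-\ws\|^2
\leq\frac H2\big(\Delta\|\bW_0-\ws\|+D\big)^2+\frac H2\|\ws\|_{\bI-\bM}^2~.
\]
Apply $\frac12(a+b)^2\leq a^2+b^2$ and take expectations.
For GD started at $\bw_0=\ws$, smoothness and $\alpha\leq1/H$ give $\|\bw_{t+1}-\bw_t\|^2\leq2\alpha(\Lh(\bw_t)-\Lh(\bw_{t+1}))$.
By Cauchy--Schwarz and telescoping,
\[
D^2\leq T\sum_{t<T}\|\bw_{t+1}-\bw_t\|^2\leq2\alpha T\Lh(\ws)~,
\]
and the right-hand side has mean $2\alpha TL(\ws)$.
\end{proof}

\end{document}
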